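# Optimizing Local-Global Functions with Linearly Ordered Values in Time $2^{O(d^{3/8})}\,\mathrm{poly}(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Sandberg, and Vorobyov showed that a Completely Local-Global function on a $d$-dimensional hyperstructure with $n$ facets can be maximized in expected time $2^{O(\sqrt{d\log(n/\sqrt d)}+\log n)}$. Later published bounds keep $\sqrt d$ in the exponent. For functions with linearly ordered, comparable values we give a randomized algorithm with expected running time $2^{O(d^{\alpha})}n^{O(1)}$ for every fixed $\alpha>0.3739$, in particular for $\alpha=3/8$. The bound counts all computation, with one step charged for each evaluation or comparison of values. It also holds for LP-type problems in which the values of bases can be compared.

## 1 Introduction

A *hyperstructure* is a product $\mathcal P=\prod_{j=1}^d\mathcal P_j$ of disjoint finite sets. It has $n=\sum_j|\mathcal P_j|$ facets, one for each element. Two vertices are *neighbors* if they differ in one coordinate, and *substructures* arise by shrinking the factors. A function on $\mathcal P$ is *recursively local-global* (RLG) [3] if on each substructure all its local maxima are global. This class contains the Completely Local-Global (CLG) functions of Björklund, Sandberg, and Vorobyov [2], which abstract strategy evaluation in games.

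We ask whether maximizing such a function requires $\sqrt d$ in the exponent. Let $\gamma^*=1.4811\ldots$ be the positive root of $\gamma^3+\gamma^2-3\gamma-1$, and put
$$\alpha^*=\frac{\gamma^*}{2\gamma^*+1}=0.3738\ldots<\frac38 .$$

**Theorem 1.1** *Fix $\alpha>\alpha^*$. A randomized algorithm finds a global maximum of any RLG-function with a linearly ordered codomain, hence of any such CLG-function, in expected time $2^{O(d^\alpha)}n^{O(1)}$. Evaluating the function and comparing two values count as one step each.*

The linear order is a real restriction. The algorithm of [2] compares only neighbors, whereas ours also compares distant vertices. Any efficiently comparable linear extension of a partial order will do, such as the lexicographic order on vectors of game values. The algorithm is not a pivoting rule, and it uses subexponential space.

The result has the following background.

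**A.** The subexponential linear programming algorithms of Kalai [11] and of Matoušek, Sharir, and Welzl [15] were carried over to binary games by Ludwig [13], and to hyperstructures in [2, Section 6]. The latter bound is $2^{O(\sqrt{d\log(n/\sqrt d)}+\log n)}$.

**B.** The best published bounds we know are $2^{O(\sqrt{d\log(n/d)})}$ for $n\ge2d$, by Hansen and Zwick [9] and Zwick [16], and $e^{\sqrt{(2+o(1))d}}$ for hypercubes, by Hansen and Zwick [10]. The second improves Gärtner's $e^{2\sqrt d}$ [7]. These algorithms use only edge directions, and we know of no better published bound that uses values. For edge-direction queries, Baligács, Disser, and Mosis [1] prove a lower bound of $d^{\Omega(\log d)}$.

**C.** Parity games themselves now have much faster algorithms [4, 17], which use their concrete structure. Our result concerns the abstract problem.

**D.** We borrow several tools. The basic procedure of Section 4 adapts the algorithms of Kalai [11] and Gärtner [6], which explore before choosing a random facet. The symmetry arguments descend from Clarkson [5] and the sampling lemma of Gärtner and Welzl [8]. The multiplicative update is Littlestone's Winnow [12], and Lemma 3.3 uses a sequential coupling in the manner of Marton [14].

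**E.** Our algorithm deletes a large random sample of facets at once. With polynomially many recursive calls on such smaller faces, and many cheaper calls, it overtakes every vertex that uses few of the sampled facets. All better vertices must then use many facets of a *fresh* sample as well. We record this progress by learning a small weighted set of facets, called a *pool*, that they must use. Once enough pools have accumulated, the algorithm either corrects one of them or fixes many facets.

**Outline.** Section 2 sets up an abstract problem, and Section 3 proves three lemmas on random samples. Section 4 introduces procedures called windows. Section 5, the main step, builds wider windows from narrower ones, and Section 6 iterates that step. Section 7 derives Theorem 1.1 and its analog for LP-type problems.

## 2 Improvement Systems

We use Gärtner's abstract optimization problems [6], with comparisons and a size bound added.

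**Definition 2.1 (Improvement system)** *An* improvement system *has a ground set $H$ of $N$ elements, a family of subsets of size at most $d\le N$ called* vertices, *and a function $f$ from vertices to a linearly ordered set. Any $F\subseteq H$ is a* face. *In one step we can compare two vertices, or call an oracle on a vertex $v\subseteq F$. The oracle returns a strictly better vertex in $F$, or reports that $v$ is a maximum of $F$.* □

**Theorem 2.2** *Fix $\alpha>\alpha^*$. Given one vertex of an improvement system, a maximum of $H$ can be found in expected time $\exp(d^\alpha\log^{O(1)}N)$.*

**Notational Conventions.** We pad $H$ so that $N$ is sufficiently large. Let $L$ be the least power of two with $2^L\ge N+1$. For $x\in\mathbb R^H$ and $E\subseteq H$, write $x(E)=\sum_{y\in E}x_y$. □

**Definition 2.3 (Task)** *A* task *is a triple $(F,D,v)$ with $v$ a vertex and $D\subseteq v\subseteq F$. The elements of $D$ are* forced. *An* answer *is a vertex $v'\subseteq F$ with $f(v')\ge f(v)$ that either is a maximum of $F$ or does not contain $D$.* □

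A procedure working on a task returns at once if it meets a vertex not containing $D$. We do not repeat this rule below. Thus, as long as the procedure is running, its subcalls with the same $D$ return true maxima.

## 3 Three Properties of Random Samples

Fix an integer $s\le N/2$. Let $\mu_\tau$ be the distribution of a subset of $H$ containing each element independently with probability $1-e^{-\tau/s}$. The union of independent samples from $\mu_\tau$ and $\mu_{\tau'}$ has distribution $\mu_{\tau+\tau'}$. For a family $\mathcal V$ of vertices and $U\subseteq H$, put
$$h_\tau(\mathcal V,U)=\Pr_{T\sim\mu_\tau}[\,x\cap T\cap U=\emptyset\text{ for some }x\in\mathcal V\,].$$

**Lemma 3.1 (Few exceptions)** *Let $\tau\le s/2$, $T\sim\mu_\tau$, and $\mathcal A\subseteq2^H$. The probability that removing at most $z$ elements from $T$ can give a member of $\mathcal A$ is at most $e^{Lz}\mu_\tau(\mathcal A)$. In particular, some $x\in\mathcal V$ has $|x\cap T\cap U|\le z$ with probability at most $e^{Lz}h_\tau(\mathcal V,U)$.*

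**Proof.** No set is more likely than any of its subsets. Each member of $\mathcal A$ arises from at most $(N+1)^z$ sets $T$. □

The next lemma transfers a property of one sample to a fresh sample. It holds in all the faces $F_Z$ simultaneously, so an algorithm may choose $Z$ adaptively.

**Lemma 3.2 (Transfer)** *Let $U\subseteq F$, let $\theta=32L^2b\le s$, and let $\delta\ge L$ be an integer. Draw $T\sim\mu_b$, and put $R=T\cap U$ and $F_Z=F\setminus(R\setminus Z)$. With probability at least $1-2^{2-\delta}$, the set $R$ is* typical, *meaning that the following holds for all $Z\subseteq R$, all values $t$, and all integers $\lambda\ge\delta$.*

*If every member of $\mathcal V=\{x\subseteq F_Z:f(x)>t\}$ has at least $\lambda$ elements in $R$, then $h_\theta(\mathcal V,U)\le e^{-\lambda}$.*

**Proof.** Fix $\lambda$ and put $u=b/s$. For $0\le z\le N$ define
$$\sigma_z=24b\Bigl(1+L\sum_{i=1}^z\frac1i\Bigr)\le\theta,\qquad p_z=e^{-\lambda}\,\frac{z+1}{N+1}.$$
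For $A\subseteq U$, write $h(A,z,t)=h_{\sigma_z}(\{x\subseteq F\setminus A:f(x)\ge t\},U)$. Let $t(A,z)$ be the largest value $t$ of $f$ with $h(A,z,t)\ge p_z$, or $-\infty$ if there is none. Put
$$Q(A,z)=\{y\in U\setminus A:\ t(A\cup\{y\},z-1)<t(A,z)\}.$$

We claim that $|Q(A,z)|\le z/(12u)$ for $z\ge\lambda$. Suppose not, and write $Q=Q(A,z)$ and $t=t(A,z)$. Every $y\in Q$ has $h(A\cup\{y\},z-1,t)<p_{z-1}$. A sample from $\mu_{\sigma_{z-1}}$ misses $Q$ with probability at most $e^{-2z}\le p_{z-1}$. Summing over the elements of $Q$ it might contain gives
$$h(A,z-1,t)\le(N+1)p_{z-1}.$$
An additional sample from $\mu_{\sigma_z-\sigma_{z-1}}$ misses $Q$ with probability less than $e^{-2L}\le(N+1)^{-2}$. Conditioning on that sample, we obtain the contradiction
$$p_z\le h(A,z,t)<\frac{p_{z-1}}{N+1}+p_{z-1}\le p_z .$$

Call $Z\subseteq R$ *stuck* if $z=|Z|\ge\lambda$ and $Z\subseteq Q(R\setminus Z,z)$. For disjoint $A,Z\subseteq U$ we have $\Pr[R=A\cup Z]=\Pr[R=A]\,(e^u-1)^{|Z|}$. So the expected number of stuck sets of size $z$ is at most
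$$\frac{(z/12u)^z}{z!}\,(2u)^z\le2^{-z}.$$
Summing over $z\ge\lambda\ge\delta$, with probability at least $1-2^{2-\delta}$ no set is stuck for any $\lambda$.

Assume this, and suppose $h_\theta(\mathcal V,U)>e^{-\lambda}$. Let $t'$ be the least value in $\mathcal V$. Then $t(R\setminus Z,|Z|)\ge t'$. While $|Z|\ge\lambda$, remove from $Z$ an element outside $Q(R\setminus Z,|Z|)$; this preserves the inequality. We end with a subset $Y$ of the original $Z$ such that $|Y|<\lambda$ and $F_Y$ contains a vertex of value at least $t'$. That vertex belongs to $\mathcal V$ and has fewer than $\lambda$ elements in $R$. □

The third lemma says that after a further random deletion, the difficulty of avoiding a sample is concentrated on a small set.

**Lemma 3.3 (Concentration)** *Let $\theta\le s/10$, $h_\theta(\mathcal V,U)\le p$, and $\Lambda>0$. For $A\subseteq H$ put $\mathcal V_A=\{x\in\mathcal V:x\cap A\cap U=\emptyset\}$. A* certificate *for $A$ is a set $E\subseteq U$ with*
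$$|E|\le10\Lambda s/\theta\qquad\text{and}\qquad h_\theta(\mathcal V_A,E)\le2p .$$
*The sets without a certificate have $\mu_{2\theta}$-measure at most $e^{-\Lambda}$.*

**Proof.** Suppose their measure is larger, and draw $A$ from $\mu_{2\theta}$ conditioned on having no certificate. Put $u=\theta/s$, $q=1-e^{-u}$, and $q'=1-e^{-2u}$. Reveal the elements in a fixed order. Let $q_y$ be the conditional probability of $y\in A$ given the earlier elements, and let $E'=\{y:q_y<q\}$. This set is determined by $A$.

The chain rule for relative entropy gives $\mathbb E\sum_y\mathrm{KL}(q_y\|q')<\Lambda$. For $y\in E'$,
$$\mathrm{KL}(q_y\|q')\ge\mathrm{KL}(q\|q')\ge u(e^{-u}-\ln2)\ge u/5 .$$
Hence $|E'|\le10\Lambda/u$ with probability at least $1/2$.

Draw $T'\sim\mu_\theta$ independently, and define $T$ as follows. An element $y\in E'$ joins $T$ if $y\in T'$. An element $y\in A\setminus E'$ joins $T$ with probability $q/q_y$. No other element joins. Given the past, each element joins with probability $q$, so $T\sim\mu_\theta$. Also $T\subseteq A\cup(T'\cap E')$.

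When $|E'|\le10\Lambda/u$, the set $E'\cap U$ is small enough to be a certificate but is not one. So, with conditional probability greater than $2p$, some member of $\mathcal V_A$ misses $T'\cap E'\cap U$, and therefore misses $T\cap U$. Thus $h_\theta(\mathcal V,U)>p$, a contradiction. □

## 4 Windows

In this section and the next, forced sets grow from a fixed initial set by disjoint *blocks* of $s$ elements. Let $J$ bound the possible number of blocks. A *subtask* of $(F,D,v)$ is a task $(F',D',v')$ with $F'\subseteq F$ and $f(v')\ge f(v)$, where $D'$ is $D$ together with $j\ge0$ new blocks.

A *window* is a randomized procedure that receives a task and a *memory*. It answers the task by issuing *requests* to an outside responder, one at a time. A request consists of a subtask, a *sample* $T\subseteq H$, and a new memory. While answering it, the responder may pass that memory to further calls of the same window on subtasks of the request. Pending calls and requests may be cancelled by an enclosing procedure.

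A memory carries a nonnegative *credit*, which is zero in a newly created memory and never decreases. For a request, $j$ denotes the number of new blocks and $\Delta$ the increase in credit.

Section 5 defines certain very unlikely events called *accidents*. Until the end of Section 6, all probabilities and expectations refer to the run stopped at the first accident. Bounds for a call hold conditionally on the history before it.

**Definition 4.1 (Type)** *A window has* type $(b,G,c)$ *if the following hold for every responder that answers correctly. Sums range over the requests of one call on $(F,D,v)$.*

- **(W1)** $\mathbb E\sum e^{-cj-\Delta}\le e^c$.
- **(W2)** $\mathbb E\sum e^{-cj-\Delta}\chi(T)\le e^{cb}\,\mathbb E_{\mu_b}\chi$ *for every function $\chi\ge0$.*
- **(W3)** *Every sample has at most $cb$ elements in each block of $D$, and $|(T\cap F')\setminus D|\le cb(G+j)$.*
- **(W4)** *Along any sequence of nested calls during which $j$ blocks are added, the credit grows by at most $c(G+j)$.*
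- **(W5)** *The expected number of steps, excluding the responder's, is at most $e^{c(G+J)}$.* □

Informally, a window deletes all but a few elements of a nearly random sample, at the price of a factor $e^c$. We want the width $b$ to be large relative to $G$. Increasing $G$ or $c$ preserves the conditions, and a constant factor can be moved from $G$ to $c$.

In a *chain* of $r$ windows, each request of one window is answered by a call of the next, using the request's memory. The requests of the chain are those of the last window. Their samples are the unions of the $r$ samples along the way.

**Lemma 4.2 (Chains)** *Put $\tau=rb$. A chain of $r$ windows of type $(b,G,c)$ satisfies (W1) with the bound $e^{cr}$, satisfies (W2) and (W3) with $\tau$ in place of $b$, and takes $e^{O(c(r+G+J))}$ expected steps. For all $g$ and $\chi\ge0$,*
$$\mathbb E\sum_{\text{requests with }j<g}\chi(T)\le e^{c(\tau+G+2g)}\,\mathbb E_{\mu_\tau}\chi.\tag{1}$$

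**Proof.** (W1) and (W2) follow by conditioning on the requests of each window in turn. Suppose the $i$-th window adds $j_i$ blocks. Its sample contributes at most $cb(G+j_i)+cb(j_1+\dots+j_{i-1})$ elements to $(T\cap F')\setminus D$, which gives (W3). By (W4), $cj+\Delta\le c(G+2j)$. This yields (1). With $j\le J$ it also bounds the number of windows started, and hence the number of steps. □

**Lemma 4.3 (Basic window)** *There is a window of type $(1,1,10L)$.*

**Proof.** The window ignores its memory and makes repeated *attempts*. An attempt draws a Poisson variable $K$ with mean $N/s$, and is abandoned if $K>4N/s$. Otherwise it returns the result of Algorithm 1, started with the empty sequence. Call a sequence *bad* if more than $10L$ of its terms are marked, or more than $10L$ lie in one block of $D$.

**Algorithm 1:** Drop$(F,v,(y_1,\dots,y_i))$

1. If $i=K$: abandon the attempt if the sequence is bad. Otherwise request $(F,D,v)$ with sample $\{y_1,\dots,y_K\}$ and return the answer.
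2. Set $C\leftarrow v\setminus D$.
3. While $|C|\ge s$: choose a block $B\subseteq C$, and replace $v$ by the answer of a recursive call of the window on $(F,D\cup B,v)$. Return $v$ if it is a maximum of $F$; otherwise set $C\leftarrow C\cap v$.
4. Draw $y\in H$ uniformly, and mark it if $y\in C$.
5. If $y\in C\cup D$, return Drop$(F,v,(y_1,\dots,y_i,y))$.
6. Otherwise some vertex $v_y$ seen in lines 2–3 avoids $y$. Set $v\leftarrow$ Drop$(F\setminus\{y\},v_y,(y_1,\dots,y_i,y))$.
7. Return $v$ if it is a maximum of $F$. Otherwise improve $v$ and go to line 2.

Each pass through line 3 shrinks $C$. For $y\in F\setminus D$, let $t_y$ be the maximum value in $F\setminus\{y\}$, or $-\infty$ if that face has no vertex. After line 7, all later vertices of this invocation contain every $y'\in F\setminus D$ with $t_{y'}\le t_y$. If there are at least $s$ such elements, line 4 is never reached again. This condition fails for fewer than $s$ choices of $y$. So an invocation makes at most $N/(N-s)$ draws in expectation.

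For fixed $K$, each sequence of length $K$ is therefore reached at most $(N-s)^{-K}\le e^8N^{-K}$ times in expectation. The set of $K$ uniform draws, with $K$ Poisson, has distribution $\mu_1$. So the requests made in line 1 of one attempt satisfy $\mathbb E\sum\chi(T)\le e^8\,\mathbb E_{\mu_1}\chi$.

Let $z$ count the marked terms, or the terms in a given block. Over the complete sequences reached,
$$\mathbb E\sum2^z\le\Bigl(\frac{N+s}{N-s}\Bigr)^K\le e^{12}.$$
A bad sequence thus occurs with probability at most $1/4$. Also $\Pr[K>4N/s]\le1/4$, so the expected number of attempts is at most two.

One call makes $O(N^2)$ direct recursive calls of the window in expectation. Each adds a block and so has weight $e^{-10L}$, and their total expected weight is below $1/2$. Summing over the recursion gives (W1), (W2), and (W5). A drawn element remains in the requested face only if it is marked or forced, which gives (W3). (W4) is trivial. □

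## 5 Building Wider Windows

**Theorem 5.1** *Let $\rho\le\ell\le b$ and $c$ be powers of two, with $L\le c\le L^{O(1)}$ and $320L^2b\le s$. Suppose there are a window $\mathsf P$ of type $(b/\ell,\ell,c)$ and a window $\mathsf S$ of type $(b/\rho,G_0,c)$, where $G_0\ge\ell$. Then there is a window $\mathsf W$ of type $(b,G,O(c^2L^7))$ with*
$$G=\max\{\rho^2b,\ G_0\ell/\rho\}.$$

### 5.1 The Construction

We use the parameters
$$\theta=32L^2b,\qquad\delta=128cL\theta\rho,\qquad\eta=\frac{\delta}{12L},\qquad m=128L\delta,$$
$$M=\min\{N,\,100cLG_0s\},\qquad a=100cL^2.$$
Note that $\delta$ is a power of two and $\delta\le N^3$.

**Memory.** A *pool* is a vector $w\in[0,1]^H$ with a positive integer *grade* $i$. It expresses the guess that the average trace $x$ computed in line 2 of Algorithm 2 will satisfy $\langle w,x\rangle\ge i\eta$.

A memory of $\mathsf W$ consists of a memory of $\mathsf S$, a stack of pools, and a recorded forced set $D_0$. Initially the stack is empty and $D_0$ is the current forced set. The credit is that of the $\mathsf S$-memory, plus $a\rho i$ for each pool of grade $i$ ever pushed in deriving this memory, even if later discarded.

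In a call on $(F,D,v)$, let $\kappa$ be the sum of the grades on the stack. Let $X$ be the set of elements whose weights in these pools sum to at least $1$. Put $U=F\setminus(D\cup X)$.

Recursive calls of $\mathsf W$ receive the current memory unless stated otherwise. Their requests are passed to the responder of $\mathsf W$.

**Probes.** For $\tau\in\{b,\theta\}$ and $g\ge\ell$, the procedure Probe$(F',u,\tau,g)$ runs a chain of $\tau\ell/b$ windows $\mathsf P$ on $(F',D,u)$, with a new $\mathsf P$-memory. Requests with $j\ge g$ are answered by recursive calls of $\mathsf W$. At the first request with $j<g$, the chain is cancelled and the probe *yields* that request's vertex and sample $(v',T)$. If the chain finishes first, the probe has answered its task.

By Lemma 4.2, a yielded sample has at most $c\tau$ elements in each block of $D$, and
$$|(v'\cap T)\setminus D|\le2c\tau g,\qquad\Pr[\text{the probe yields some }T\in\mathcal A]\le e^{c(\tau+3g)}\mu_\tau(\mathcal A).\tag{2}$$
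For $g=\ell$ the last factor $e^{c(\tau+3g)}$ is at most $e^{4c\tau}$.

**Commits.** The procedure Commit$(F',u,i)$ either answers $(F',D,u)$ or *fails*. It returns $u$ if $u$ is a maximum of $F'$. Otherwise it obtains a better vertex $u'\subseteq F'$ and distinguishes two cases.

*Case 1: $i\ge\ell/\rho$.* Run Probe$(F',u',\theta,i\rho)$, and fail if it yields.

*Case 2: $i<\ell/\rho$.* Run a chain of $2\theta\rho/b$ windows $\mathsf S$ on $(F',D,u')$, with the current $\mathsf S$-memory. Answer each request by a recursive call of $\mathsf W$, using the request's $\mathsf S$-memory. If the request has $j<\ell$, first push a pool of grade $i$ with weight $1/N$ on $U$ and $0$ elsewhere.

That pool may later be *blamed* with a vector $x\in[0,1]^H$ satisfying $\langle w,x\rangle<i\eta$. We then cancel all work on this request, update
$$w_y\leftarrow\min\{1,(1+x_y)w_y\}\qquad(y\in H),$$
and restart the recursive call. If a pool is blamed more than $LM/(i\eta)$ times, the whole commit fails instead.

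A memory is used only while its request is pending. So a commit that owns a blamed pool is always still running, and the weights on a stack stay fixed throughout any call that uses it.

**Algorithm 2:** The Window $\mathsf W$

**Input:** a task $(F,D,v)$ and a memory

**Output:** an answer; if a probe in line 2 or 3 answers the task, that answer is returned

1. If $D$ has at least $\ell$ more blocks than $D_0$, discard all pools and set $D_0\leftarrow D$.
2. If $\kappa\ge\ell/\rho$: run Probe$(F,v,\theta,\ell)$ $N$ times. Let $x$ be the average of the indicator vectors of the sets $(v'\cap T)\setminus D_0$ over the yielded pairs. Blame a pool with $\langle w,x\rangle<i\eta$. This cancels the present call.
3. Start an *attempt*: $(v',T)\leftarrow$ Probe$(F,v,b,\ell)$. If $|T\cap X|>200cL^2Gb$, go to line 3.
4. Put $R=T\cap U$ and $F_Z=F\setminus(R\setminus Z)$. Let $\mathcal C$ consist of all subsets of $R$ of size at most $\delta$.
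5. While $\mathcal C\ne\emptyset$, for at most $L\delta+4$ *rounds*:
   - (a) Draw $Y_1,\dots,Y_m$ independently and uniformly from $\mathcal C$. Put $Z=(v'\cap R)\cup Y_1\cup\dots\cup Y_m$.
   - (b) Request $(F_Z,D,v')$ with sample $T$ and the current memory. The answer is the *result* of the empty sequence.
   - (c) For $i=1,2,4,\dots,\delta$, consider all sequences $(A_1,A_2,A_4,\dots,A_i)$ with $A_k\subseteq R$ and $|A_k|\le k$. If the sequence without $A_i$ has a result $u$, run Commit$(F_{Z\cup A_1\cup\dots\cup A_i},u,i)$. Its answer, if any, is the result of the sequence.
   - (d) Remove from $\mathcal C$ all sets contained in a face for which a result was found.
6. If $\mathcal C=\emptyset$, let $v^*$ be the best result of this attempt and run Commit$(F,v^*,1)$. Return its answer if it does not fail.
7. Go to line 3.

### 5.2 Deterministic Properties

Put $c_1=2^{32}c^2L^7$.

**Lemma 5.2** *Line 2 always finds a pool to blame. In line 3, $|X|\le101cL^2Gs$. Conditions (W3) and (W4) hold with constant $c_1$.*

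**Proof.** A new pool is supported outside $X$, so the weights of any element sum to less than $2$. In line 2, fewer than $\ell$ blocks lie outside $D_0$, so (2) gives $x(H)\le3c\theta\ell$. Summing over the stack,
$$\sum\langle w,x\rangle\le6c\theta\ell<\eta\ell/\rho\le\eta\kappa.$$
Hence some pool can be blamed.

An update increases $w(H)$ by at most $\langle w,x\rangle<i\eta$, so $w(H)\le1+LM$. In line 3 there are fewer than $\ell/\rho$ pools. Since $G_0\ell/\rho\le G$, the bound on $|X|$ follows.

A request in line 5(b) has $(T\cap F_Z)\setminus D\subseteq(T\cap X)\cup Z$. This set has size at most
$$200cL^2Gb+2cb\ell+m\delta\le c_1bG,$$
because $m\delta=2^{31}c^2L^7b\cdot\rho^2b$. Also $T$ has at most $cb$ elements in each block of $D$. This includes the blocks added since the outermost call of the recursion, so (W3) follows.

A pool is pushed only when $\kappa<\ell/\rho$ and $i<\ell/\rho$. Between two discards in line 1, the grades pushed along nested calls thus sum to less than $2\ell/\rho$. While $j$ blocks are added there are at most $1+j/\ell$ discards. So the credit grows by at most $2a\ell(2+j/\ell)+c(G_0+j)\le c_1(G+j)$. □

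### 5.3 Probability of Success

Call Commit$(F',u,i)$ *justified* if $\mathcal V=\{x\subseteq F':f(x)>f(u)\}$ satisfies $h_\theta(\mathcal V,U)\le e^{-i\delta}$.

Consider a request $(F'',D'',v'')$ with sample $T$ and $j<\ell$ in Case 2 of a justified commit. Put
$$A=T\setminus\bigl((T\cap F'')\setminus D\bigr).$$
Apply Lemma 3.3 with $p=e^{-i\delta}$ and $\Lambda=10cL\theta G_0$. If $A$ has a certificate $E$, fix one and attach it to the request's pool, for the analysis only. Then $|E|\le M$ and $E\cap D=\emptyset$. Every vertex in $F''$ of value at least $f(v'')$ belongs to $\mathcal V_A$.

An *accident* occurs when line 2 produces a vector $x$ with $x(E)<3i\eta$ for some pool on the stack that has grade $i$ and certificate $E$.

**Lemma 5.3** *An execution of line 2 produces such a vector with probability at most $e^{-N}$.*

**Proof.** Fix a pool with a certificate. Every vertex yielded in line 2 belongs to the corresponding $\mathcal V_A$. Moreover $E\cap D_0=\emptyset$, since the pool has not been discarded. By (2) and Lemma 3.1, each probe yields a pair with $|v'\cap T\cap E|\le i\delta/(2L)$ with conditional probability at most
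$$e^{4c\theta}\cdot e^{i\delta/2}\cdot2e^{-i\delta}\le1/64.$$
At least half of the probes do so with probability at most $2^N64^{-N/2}=4^{-N}$. Otherwise $x(E)\ge i\delta/(4L)=3i\eta$. There are at most $2N$ pools. □

**Lemma 5.4** *A justified commit fails with probability at most $e^{-\theta}$.*

**Proof.** In Case 1 a yielded vertex belongs to $\mathcal V$. By (2) and Lemma 3.1, the probe yields with probability at most
$$\exp\bigl(c(\theta+3i\rho)+2cL\theta i\rho-i\delta\bigr)\le e^{-\theta}.$$

In Case 2, consider the requests with $j<\ell$. By (W3), each has $|T\setminus A|\le4c\theta G_0$. By (1) and Lemmas 3.1 and 3.3, the expected number of those without a certificate is at most
$$\exp\bigl(c(2\theta+3G_0)+4cL\theta G_0-\Lambda\bigr)\le e^{-\theta}.$$

It remains to show that a pool with a certificate $E$ cannot cause failure before an accident. When it is blamed, $x(E)\ge3i\eta$. The elements with $w_y>1/2$ carry less than $2i\eta$ of the mass of $x$, since $\langle w,x\rangle<i\eta$. For every other $y\in E$, the update increases $\log_2w_y$ by at least $x_y$. So $\sum_{y\in E}\log_2w_y$ grows by more than $i\eta$. This sum lies between $-LM$ and $0$, so the limit on blames is never exceeded. □

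**Lemma 5.5** *Each attempt is followed by another with probability at most $1/2$.*

**Proof.** By Lemma 5.2,
$$\mathbb E_{\mu_b}2^{|T\cap X|}\le e^{b|X|/s}\le e^{101cL^2Gb}.$$
With (2), the test in line 3 rejects with probability below $1/16$. By (2) and Lemma 3.2, an atypical $R$ occurs with probability at most $e^{4cb}2^{2-\delta}<1/16$. Assume from now on that $R$ is typical.

We show that a round at least halves $|\mathcal C|$ in expectation, counting $\mathcal C$ as empty if the call ends. Let $Y_0$ be a further independent uniform member of $\mathcal C$. For $0\le k\le m$, let $P_k$ consist of the elements of $Y_k$ lying neither in $v'$ nor in any other of $Y_0,\dots,Y_m$. These sets are disjoint, and $P_0=Y_0\setminus Z$.

For $i=1,2,4,\dots,\delta$, let $t_i^k$ be the best value of a vertex in $F_{Z\cup Y_0}$ with at most $\lfloor i/2\rfloor$ elements in $P_k$. The vertex $v'$ always qualifies. For fixed $i$, the values $t_i^0,\dots,t_i^m$ are exchangeable. Thus, except with probability $2\delta/(m+1)$, at least $2\delta$ indices $k\ge1$ have $t_i^k\le t_i^0$. There are at most $4L$ values of $i$, so with probability at least $15/16$ this holds for all of them.

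In that event, a vertex in $F_{Z\cup Y_0}$ with value above $t_i^0$ has more than $i/2$ elements in each of $2\delta$ disjoint subsets of $R$. It therefore has at least $i\delta$ elements in $R$.

For $i<\delta$, let $A_i$ be the intersection of $P_0$ with a vertex attaining $t_{2i}^0$. Let $A_\delta=P_0$. Then $|A_i|\le i$, so this sequence is among those of line 5(c). Its commit of grade $1$ starts from a maximum of $F_Z$, whose value is $t_1^0$. Its commit of grade $i>1$ starts from a maximum of a face containing $F_{Z\cup A_{i/2}}$, whose value is at least $t_i^0$. Since $R$ is typical, all these commits are justified.

By Lemma 5.4, one of them fails with probability at most $4Le^{-\theta}$. If none fails, the last finds a maximum of $F_{Z\cup Y_0}$, and $Y_0$ is removed. So $Y_0$ survives with probability at most $1/2$, as claimed.

Initially $|\mathcal C|\le2^{L\delta}$. Hence line 6 is reached with $\mathcal C\ne\emptyset$ with probability at most $1/16$. If $\mathcal C=\emptyset$, every vertex in $F$ with at most $\delta$ elements in $R$ lies in a face with a result, and is no better than $v^*$. The final commit is then justified, and Lemma 5.4 applies once more. □

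### 5.4 Counting Recursive Calls

**Proof of Theorem 5.1.** The windows used as subroutines receive correct answers, and $\mathsf W$ returns only correct answers. Give a recursive call the weight $e^{-c_1j-\Delta}$, measured from its parent. We show that the direct recursive calls of one call have total expected weight at most $1/2$.

A probe runs a chain of at most $32L^2\ell$ windows. A request with $j$ new blocks has $\mathsf P$-credit at most $c(\ell+j)$. By (W1) for the chain, the recursive calls of a probe with parameter $g$ have expected weight at most
$$\exp\bigl(32cL^2\ell+c\ell-(c_1-2c)g\bigr)\le e^{-c_1g/2}.$$
This handles the probes in lines 2 and 3, and commits in Case 1.

A commit in Case 2 runs a chain of $64L^2\rho$ windows. A request with $j\ge\ell$ causes one recursive call. Any other request causes at most $LN+1$ calls, each with additional credit $ai\rho$. The credit gained by $\mathsf S$ is part of $\Delta$. So (W1) for this chain bounds the expected weight by
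$$e^{64cL^2\rho}\max\bigl\{e^{-(c_1-c)\ell},\ (LN+1)e^{-ai\rho}\bigr\}\le e^{-10Li}.$$
The bound $e^{-10Li}$ holds in Case 1 too. An attempt contains at most $(L\delta+4)(N+1)^{2i}+1\le e^{7Li}$ commits of grade $i$. By Lemma 5.5 there are at most two attempts in expectation. Summing over $i$ proves the claim.

Every recursive call adds blocks or pushes a pool, so the recursion has bounded depth. Weights multiply along it. All calls together thus have expected weight at most $2$.

An attempt issues at most $N^4$ requests of its own, all with the sample from line 3. By (2), the requests issued directly by one call satisfy
$$\mathbb E\sum1\le2N^4,\qquad\mathbb E\sum\chi(T)\le2N^4e^{4cb}\,\mathbb E_{\mu_b}\chi .$$
This proves (W1) and (W2) with constant $c_1$.

Finally, $j\le J$ and $\Delta\le c_1(G+J)$, so the expected number of calls is $e^{O(c_1(G+J))}$. Each call does $N^{O(\delta)}$ bookkeeping and starts $N^{O(\delta)}$ chains in expectation, where $L\delta\le c_1G$. Lemma 4.2 now gives (W5) with constant $O(c_1)$. □

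## 6 Optimization Below the Square-Root Exponent

Call $\gamma$ *achievable* if there is $c=L^{O(1)}$ such that, for all $s\le N/2$ and all powers of two $b\le s/c$, there is a window of type $(b,b^\gamma,c)$.

**Proposition 6.1** *Every $\gamma>\gamma^*$ is achievable.*

**Proof.** Apply Theorem 5.1 with the basic window as both $\mathsf P$ and $\mathsf S$, and with $\rho=\ell=G_0=b$. This shows that $3$ is achievable.

Now let $\gamma\ge1$ be achievable, and put
$$q=\frac{\gamma}{1+\gamma},\qquad p=\frac{\gamma+q-1}{\gamma+3}.$$
Then $0<p<q<1$. Round $b^q$ and $b^p$ up to powers of two to obtain $\ell$ and $\rho$. Since $(b/\ell)^\gamma\le b^q\le\ell$, a suitable $\mathsf P$ exists. A suitable $\mathsf S$ exists with $G_0=2b^{(1-p)\gamma}$, and $G_0\ge\ell$ because $(1-p)\gamma\ge q$.

By the choice of $p$, we have $(1-p)\gamma+q-p=1+2p$. So Theorem 5.1 gives $G=O(b^{1+2p})$, and $\Gamma(\gamma)=1+2p$ is achievable. The function $\Gamma$ is continuous, and
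$$\gamma-\Gamma(\gamma)=\frac{\gamma^3+\gamma^2-3\gamma-1}{(\gamma+1)(\gamma+3)}$$
is positive for $\gamma>\gamma^*$. The infimum of the achievable exponents therefore cannot exceed $\gamma^*$. Any exponent larger than an achievable one is achievable. □

Each fixed exponent needs only a constant number of applications of Theorem 5.1, so $c$ stays polylogarithmic.

**Proof of Theorem 2.2.** Choose $\gamma>\gamma^*$ with $\gamma/(2\gamma+1)\le\min\{\alpha,1/2\}$, and let $c$ be as in the definition of achievability. Define the *size* of a task as $k=\min\{d-|D|,\,|F\setminus D|\}$. We recurse on the size, starting with $F=H$ and $D=\emptyset$.

If $k\le L^C$ for a sufficiently large constant $C$, call the oracle until the task is answered. At most $(N+1)^k$ vertices in $F$ contain $D$, which bounds the number of calls.

Otherwise let $b$ be the least power of two with $64cLb^{2\gamma+1}\ge k$, and put $G=b^\gamma$. Let $s$ be the largest power of two with $64cLGs\le k$. Then
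$$G=O(d^\alpha),\qquad\Omega(bG)\le s\le bG,\qquad J=k/s\le128cLG.$$
For large $C$ we also have $cb\le s$.

Take $D$ as the initial forced set and put $\tau=2Ls$, so that $c\tau G\le k/32$. Run a chain of $\tau/b\le2LG$ windows of type $(b,G,c)$ with a new memory. Treat its requests as follows.

- If $j\ge G$, the request has size at most $k-Gs\le k\bigl(1-1/(128cL)\bigr)$. Answer it recursively.
- If $j<G$ and $|H\setminus T|<k/4$, then (W3) gives $|F'\setminus D|\le k/4+2c\tau G\le k/2$. Answer it recursively.
- Otherwise restart the chain.

Under $\mu_\tau$, the event $|H\setminus T|\ge k/4$ has probability at most $(Ne^{-2L})^{k/4}\le e^{-k/4}$. By (1), a restart has probability at most $e^{c(\tau+3G)-k/4}\le e^{-k/8}\le1/2$.

By Lemma 4.2 and (W4), the expected numbers of steps and requests of a chain are $\exp(GL^{O(1)})$. The recursion on size has depth $O(cL^2)$. So the expected number of steps up to termination or the first accident is at most some
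$$\mathcal T=\exp\bigl(d^{\gamma/(2\gamma+1)}L^{O(1)}\bigr).$$

By Lemma 5.3, an accident occurs with probability at most $\mathcal Te^{-N}\le1/4$. Stop the whole algorithm after $4\mathcal T$ steps, and start again if it has not finished. Each run finishes with probability at least $1/2$. Accidents do not affect correctness, and an answer with $D=\emptyset$ is a maximum of $H$. □

## 7 Application to CLG-Functions and LP-Type Problems

**Proof of Theorem 1.1.** Identify a vertex of $\mathcal P$ with the set of its $d$ coordinates, and take $H=\bigcup_j\mathcal P_j$. For an RLG-function, the oracle of Definition 2.1 need only look for a better neighbor inside $F$. It remains to remove the factor $\log^{O(1)}n$ from the exponent, which we do by Clarkson's reweighting [5].

For a maximum $x$ of a face $F$, call $y\notin F$ a *violator* if the neighbor of $x$ containing $y$ is better than $x$. The RLG property gives two facts.

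1. An element $y$ is a violator exactly when adding it to $F$ raises the maximum.
2. If $x$ is not globally optimal, every global maximum $x^*$ contains a violator. Indeed, $x$ is then not a local maximum of $F\cup x^*$.

Fix a vertex $v_0$ and give all elements weight one. In each iteration, draw $6d^2$ elements independently according to the weights, and let $F$ consist of these and $v_0$. Maximize over $F$ by Theorem 2.2. Stop if there are no violators. Otherwise, if they carry at most a fraction $1/(3d)$ of the total weight, double their weights.

Among $6d^2+1$ draws, at most $d$ can lower the maximum by their individual removal. By symmetry and the first fact, the expected weight fraction of the violators is at most $1/(6d)$. So an iteration stops or doubles with probability at least $1/2$. After $t$ doublings, the second fact gives $2^{t/d}\le ne^{t/(3d)}$, and hence $t=O(d\log n)$.

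Each subproblem has $O(d^2)$ elements. Using Theorem 2.2 with an exponent strictly between $\alpha^*$ and $\alpha$, it is solved in expected time $2^{O(d^\alpha)}$. □

**Corollary 7.1** *Fix $\alpha>\alpha^*$. Given one basis, an LP-type problem [15] with $n$ constraints and combinatorial dimension $d$ can be solved in expected time $2^{O(d^\alpha)}n^{O(1)}$. Violation tests, basis computations, and comparisons of the values of two bases count as one step each.*

**Proof.** Take the bases as vertices. The oracle looks for a violated constraint in $F$ and computes a new basis. The locality axiom shows that this oracle is correct, and it gives both facts used above. □

## 8 Conclusions

When values can be compared, local-global functions on hyperstructures can be maximized with exponent $d^{3/8}$ in place of $\sqrt d$. The polylogarithmic factors in the construction are large, and we have not tried to reduce them.

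Two questions remain. The first is whether comparisons of neighbors suffice; we compare distant vertices only to choose $v^*$ in line 6 of Algorithm 2. The second concerns the term $G_0\ell/\rho$ in Theorem 5.1, which arises because pools accumulate without being merged. A way of merging them could lower the exponent further.
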